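# Posted-Price Markets with Independent Traders: Tight Regret from Executed Deals Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a broker who posts prices to $n$ traders in each of $T$ rounds. A clearing rule selects a deal among those who accept, and the broker observes only that deal. With one seller and one buyer, independence of the valuations was recently shown to lower the regret from $T^{3/4}$ to $T^{2/3}$.

We show that the exponent $2/3$ persists for any number of traders and a broad class of clearing rules, and we determine the dependence on the size of the market. For arbitrary independent distributions and deals of at most $r$ traders, one algorithm has regret and deficit $\widetilde{\mathcal O}(n^{1/3}r^{4/3}T^{2/3})$, up to a lower-order term. The benchmark is the best budget-feasible distribution over prices and clearing rules. We prove a matching lower bound for both gains-from-trade and profit. In two-sided matching markets, the rate $\mathrm{poly}(n)\,T^{2/3}$ is attained under exact global budget balance. In contrast, with one price per side and only the number of trades observed, regret is linear.

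## 1 Introduction

A broker who does not know the traders' valuations cannot in general make trade efficient without losing money (Myerson & Satterthwaite, 1983). Online learning asks how quickly such a broker can find the best posted prices. A central difficulty is the feedback: a trade reveals no valuation, and a failed trade does not reveal who refused.

For one seller and one buyer, the problem is now well understood. Consider gains-from-trade (GFT) under global budget balance (GBB), measured against the best distribution over prices that breaks even in expectation. With correlated valuations, the regret is of order $T^{3/4}$ under a bounded density and linear otherwise (Chen et al., 2026; Lunghi et al., 2026b). Anonymous (2027) shows that independence, together with bounded densities, lowers it to $T^{2/3}$, and suggests that the product structure may also help in larger markets.

Larger markets bring new obstacles. The number of price vectors is exponential in $n$. Traders displace one another, so the probability of a deal is no longer a product. A trader who does not trade may have refused, lacked a partner, or lost to a competitor. This raises the following question.

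> *Does independence give regret $T^{2/3}$ in a general market where only executed deals are visible? If so, what does the size of the market cost?*

**Table 1:** Regret for independent traders, up to logarithmic factors and terms of lower order in $T$.

| Setting | Previous upper bound | This paper |
|---|---|---|
| General markets, GFT or profit, regret and deficit | none known to us | $\Theta(n^{1/3}r^{4/3}T^{2/3})$ [Thms. 1, 2] |
| Multilateral trade, profit | $T^{3/4}$ for fixed $n$, even with correlation (Castiglioni et al., 2026a) | $\Theta(n^{5/3}T^{2/3})$ [Thms. 1, 2] |
| Matching markets, GFT, GBB | $T^{2/3}$ for $n=2$ and bounded densities (Anonymous, 2027) | $\mathrm{poly}(n)\,T^{2/3}$ [Thm. 3] |

### 1.1 Our Contribution and Techniques

Theorems 1 and 2 answer both questions. They allow personalized prices and make no assumption on the marginal distributions. The upper bound does not depend on the number of feasible deals or clearing rules. Theorem 3 removes the deficit. Its case $n=2$ contains the GBB theorem of Anonymous (2027), without the density assumption. Theorem 4 shows that the particular extension proposed in that paper, learning from the number of trades, is impossible for heterogeneous traders.

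**Probing everyone at once.** In every round, each offer is perturbed upward by independent heavy-tailed noise. On a grid of $K$ prices, it moves about $2^\ell$ steps with probability about $2^{-\ell}$. Conditional on a trader trading, the law of that trader's perturbation does not depend on the rest of the market. Each deal therefore gives an uncontaminated sample for each participant. Scale $\ell$ is sampled $2^\ell$ times less often than the finest scale but has $2^\ell$ times fewer unknowns, so all scales are equally cheap to learn.

**Why the noise is affordable.** Raising one offer slightly can change a deal of value $r$, so we do not compare a perturbed price with the unperturbed one. Instead, we imitate each benchmark price by a lottery over perturbed prices with *exactly the same acceptance probability*. The law of the deal is unchanged, and each participant costs only $\widetilde{\mathcal O}(1/K)$ more.

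**Charging errors to trades.** A trader outside the deal can withdraw without affecting it. Estimation errors therefore matter in proportion to how often a trader trades, which is also how often we learn about that trader.

### 1.2 Related Work

The closest work is Anonymous (2027). From it, and from the fractal elimination of Chen et al. (2026), we take the idea of chaining ratios of acceptance probabilities along dyadic intervals, so that the other side cancels. Both papers treat two traders. Estimating utilities with a uniform price is due to Cesa-Bianchi et al. (2024). Earning a reserve before spending it is due to Bernasconi et al. (2024), and Lunghi et al. (2026a) study sublinear deficits.

For profit in multilateral trade with correlated values, Castiglioni et al. (2026a) obtain $T^{3/4}$ in fixed dimension, and Bacchiocchi et al. (2026) treat finite supports. Castiglioni et al. (2026b) obtain $T^{2/3}$ for two traders and ask about more. We answer the independent case. Other work on larger markets observes bids (Lunghi et al., 2025) or individual responses of traders with fixed values (Feng et al., 2026). In sequential pricing (Singla & Wang, 2023) and semi-bandit stochastic optimization (Agarwal et al., 2023), the response of every probed agent is known. Rank-one and factored bandits (Katariya et al., 2017; Zimmert & Seldin, 2018) hide individual responses but reveal the reward. Lemma 1 is in the spirit of the triggering-probability smoothness of Wang & Chen (2017).

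## 2 Preliminaries

**Notation.** The symbol $\mathcal O(\cdot)$ hides absolute constants, and $\widetilde{\mathcal O}(\cdot)$ also hides powers of $\log(nT)$. We write $x^+=\max\{x,0\}$, $x^-=\max\{-x,0\}$ and $x\vee y=\max\{x,y\}$.

**Traders and deals.** Trader $i\in[n]$ has a cost $c_i\in[0,1]$ with an arbitrary unknown CDF $F_i$. Costs are independent across traders and rounds. A *deal* is a set $X$ of at most $r\le n$ traders. It has a known value $V(X)\in[0,r]$, with $V(\emptyset)=0$. A buyer with valuation $b$ facing price $q$ is encoded as a trader with cost $1-b$ who is offered $1-q$ and adds $1$ to $V$.

**Clearing rules.** A deterministic clearing rule maps each set $A$ of acceptors to a deal $h(A)\subseteq A$ and is *consistent*:
$$h(A)\subseteq A'\subseteq A\quad\Longrightarrow\quad h(A')=h(A).$$
This is the irrelevance of rejected contracts of Aygün & Sönmez (2013). A randomized rule is a distribution over deterministic ones. A market has a known finite family $\mathcal R$ of possibly randomized rules.

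We assume that each trader $i$ can be *tested*: under some rule and some offers to the others, $i$ trades exactly when $i$ accepts. This is automatic if $i\in h(A)$ for some deterministic $h\in\mathcal R$. Offer $1$ to the other members of $A$ and nothing to anyone else.

Any rule that ranks the feasible deals and picks the first available one is consistent. The model therefore includes the following markets.

- *Multilateral trade:* a deal occurs only if all $n$ traders accept.
- *Matching markets:* sellers and buyers form a bipartite graph without isolated vertices. A maximum matching of the acceptors is executed, chosen uniformly at random or by fixed priorities.
- *Arbitrary feasibility constraints,* such as supply chains, where the broker chooses the ranking.

**Learning protocol.** In each round, the learner chooses a rule $R\in\mathcal R$ and offers $p_i\in[0,1]\cup\{\bot\}$. Here $\bot$ means no offer, which for atomless laws is the same as offering $0$. The acceptors are $A=\{i:p_i\ne\bot,\ c_i\le p_i\}$. The deal $X=h(A)$, with $h\sim R$, is executed at the posted prices. **The learner observes only $X$.**

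The realized profit and objective are
$$\Pi=V(X)-\sum_{i\in X}p_i,\qquad W_\alpha=\Pi+\alpha\sum_{i\in X}(p_i-c_i),$$
where $\alpha\in[0,1]$ is fixed. Thus $W_1$ is the GFT, $W_0$ is the profit, and $|W_\alpha|\le r$.

**Benchmark, regret and budget balance.** Let $\mathsf{OPT}$ be the supremum of $\mathbb E[W_\alpha]$ over distributions on pairs $(p,R)$ with $\mathbb E[\Pi]\ge0$. Define
$$\mathsf{REG}=T\cdot\mathsf{OPT}-\mathbb E\sum_{t\le T}W_{\alpha,t},\qquad \mathsf{DEF}=-\mathbb E\sum_{t\le T}\Pi_t .$$
GBB requires $\sum_t\Pi_t\ge0$ on every sample path.

**Decomposition.** For $a,\psi\in[0,1]^n$, let each $i$ accept independently with probability $a_i$, and put
$$\mathsf{Val}_R(a,\psi)=\mathbb E\Big[V(X)-\sum_{i\in X}\psi_i\Big].$$
Trader $i$ trades with probability $\pi_i=w_ia_i$, where $w_i=\Pr[i\in h(A\cup\{i\})]$ does not depend on $a_i$. Also $\sum_i\pi_i\le r$.

Let $H_i(p)=\int_0^pF_i=\mathbb E(p-c_i)^+$. If the offers are drawn independently across traders, then $\mathbb E[W_\alpha]=\mathsf{Val}_R(a,\psi)$ with
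$$a_i=\mathbb E\,F_i(p_i),\qquad a_i\psi_i=\mathbb E\big[p_iF_i(p_i)-\alpha H_i(p_i)\big],\tag{1}$$
where $\bot$ contributes zero. We call $\psi_i$ the *expense* of $i$. It is the mean of $(1-\alpha)p_i+\alpha c_i$ given acceptance. Setting $\alpha=0$ gives the formula for profit.

## 3 Sublinear Deficit against the Distribution Benchmark

We begin with the consequence of consistency that drives the analysis.

**Lemma 1.** *Suppose $(1-\varepsilon_i)a_i'\le a_i\le a_i'$ and $\varepsilon_i\le1/(2r)$ for all $i$. Then every deal is at least half as likely under $a$ as under $a'$. Moreover, with $\pi_i$ computed under $a$,*
$$\mathsf{Val}_R(a',\psi')-\mathsf{Val}_R(a,\psi)\le2\sum_i\pi_i\big(2r\varepsilon_i+(\psi_i-\psi_i')^+\big).$$

*Proof.* Obtain $A$ from $A'$ by deleting each $i$ independently, with probability at most $\varepsilon_i$. The deal $X'=h(A')$ is unchanged unless one of its members is deleted. This has conditional probability at most $\sum_{i\in X'}\varepsilon_i\le1/2$. The first claim follows, and hence $\pi_i'\le2\pi_i$.

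Replacing $\psi'$ by $\psi$ under $a'$ loses at most $\sum_i\pi_i'(\psi_i-\psi_i')^+$. The deletions then lose at most $2r\sum_i\pi_i'\varepsilon_i$. ∎

**Parameters.** We may assume $T\ge8nr$, since otherwise making no offers meets our bounds. Let $K=2^J$ be the largest power of two not exceeding $(T/(nr))^{1/3}$. For a large absolute constant $C_0$, set
$$L=C_0\log(nT),\qquad \eta=\frac1{4r},\qquad \kappa=\frac1{4rK},\qquad f=\frac1{4nK}.$$
When discussing one trader, we drop the index $i$ and write $F[k]=F(k/K)$ and $H[k]=H(k/K)$.

**Calibration.** The algorithm first tests the traders one at a time to obtain a rough model.

**Lemma 2.** *There is a procedure that always uses $\mathcal O(n^2r^3KL^3)$ test rounds, in $\mathcal O(nr^3L^3)$ of which the tested trader accepts. With probability at least $1-1/(nT)$, it returns for every trader a nondecreasing $G:[K]\to(0,1]$ such that $F[k]\le G(k)$ for all $k$, and $F[k]\ge e^{-\eta}G(k)$ whenever $G(k)>2f$.*

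Call $k\in[K]$ *admissible* if $G(k)>2f$. For such $k$, the remaining unknown is $\theta(k)=F[k]/G(k)\in[e^{-\eta},1]$, and $\theta(K)=1$.

**Perturbed prices.** For admissible $k$, define the chain
$$k_\ell=2^\ell\lceil k/2^\ell\rceil,\qquad k=k_0\le k_1\le\dots\le k_J=K.$$
Note that $\ell$ and $k_\ell$ determine $k_{\ell+1}$. Let $g(k)$ be the power of two in $[G(k),2G(k))$. Algorithm 1 turns the *nominal price* $k$ into a random offer. The marks are the learner's private records.

> **Algorithm 1: DITHER$(k)$**
>
> With probability $1-\kappa$, make a *price probe*:
> 1. Draw $\ell\in\{0,\dots,J-1\}$ with probability $2^{-\ell-1}$. With the remaining probability $1/K$, offer $k/K$ unmarked and stop.
> 2. Choose $j=k_\ell$ (type 1) or $j=k_{\ell+1}$ (type 0) by a fair coin.
> 3. With probability $G(k)/G(j)$, offer $j/K$, marked with $(\ell,k_\ell)$ and the type. Otherwise offer $k/K$ unmarked.
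>
> With probability $\kappa$, make a *utility probe*. With $g=g(k)$, use one of these exclusive cases:
> 1. With probability $g/8$, offer $1$, marked with $g$ and type 0.
> 2. With probability $1/8$, draw $u\sim\mathrm{Unif}[0,1]$. If $Ku\le\max\{j:G(j)\le g\}$, offer $u$, marked with $g$ and type 1. If not, make no offer.
> 3. Otherwise make no offer.

Let $a(k)$ be the acceptance probability of the price probe. If $\mu_k(\ell)$ is the known probability that the probe offers element $\ell$ of the chain, then
$$a(k)=\sum_{\ell=0}^J\mu_k(\ell)\,G(k_\ell)\,\theta(k_\ell),\qquad F[k]\le a(k)\le2G(k).\tag{2}$$
The lower bound holds because every offer is at least $k/K$. For the upper bound, marked and unmarked offers each contribute at most $G(k)$. Put $U(k)=H[k]/a(k)\le k/K$.

**Comparisons.** For each trader we keep two kinds of *comparisons*. Each counts that trader's executed trades of types 0 and 1, and estimates a fixed odds ratio.

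- Comparison $(\ell,k_\ell)$ counts trades with that mark. It estimates $z_{\ell,k_\ell}=\theta(k_\ell)/\theta(k_{\ell+1})\in[1/2,2]$.
- Comparison $k$ counts trades marked $g(k)$, keeping those of type 1 only if $u\le k/K$. It estimates $y_k=H[k]/g(k)\in[0,1]$.

Suppose a comparison has $N$ trades, $N^1$ of them of type 1. Its confidence interval consists of the numbers $x$ in the stated range with
$$\Big|N^1-\frac{x}{1+x}N\Big|\le\sqrt{NL}.\tag{3}$$
If an interval is ever empty, the algorithm stops trading. Bars above and below a symbol denote the endpoints of its interval.

Since $\theta(k_\ell)=\prod_{m=\ell}^{J-1}z_{m,k_m}$, we define $\overline a(k)$ and $\underline a(k)$ by replacing $\theta(k_\ell)$ in (2) with
$$\min\Big\{1,\prod_{m=\ell}^{J-1}\overline z_{m,k_m}\Big\}\quad\text{and}\quad\max\Big\{e^{-\eta},\prod_{m=\ell}^{J-1}\underline z_{m,k_m}\Big\},$$
respectively. Let $\overline U(k)=\min\{k/K,\ g(k)\overline y_k/\underline a(k)\}$.

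**Algorithm overview.** In the *optimistic market*, each trader is assigned either $\bot$ or an admissible $k$. A trader assigned $k$ accepts with probability $\overline a(k)$, is paid $k/K$, and has expense $k/K-\alpha\overline U(k)$.

> **Algorithm 2: DITHERED-OPTIMISM**
>
> Calibrate as in Lemma 2. Then, in each round of the *learning stage*:
> 1. Find a distribution $\gamma_t$ over nominal prices and rules that maximizes the objective in the optimistic market, subject to expected profit at least $-3r/K$ there.
> 2. Draw nominal prices and a rule from $\gamma_t$.
> 3. Run DITHER independently for every trader not assigned $\bot$, and post the offers.
> 4. Observe the deal and update its members' comparisons.

Step 1 is an offline pricing problem with known parameters, and its complexity depends on the market. All other steps take polynomial time.

**Theorem 1.** *For every market, every $\alpha\in[0,1]$ and all independent cost distributions, Algorithm 2 satisfies*
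$$\max\{\mathsf{REG},\mathsf{DEF}\}=\widetilde{\mathcal O}\big(n^{1/3}r^{4/3}T^{2/3}+n^{5/3}r^{11/3}T^{1/3}\big).$$
*The first term dominates when $T\ge n^4r^7$.*

*Proof sketch.* The optimistic market imitates the benchmark within $3r/K$ (Lemma 4). By Lemma 1, it overstates the value of the action played by a sum of confidence widths weighted by trade probabilities (Lemma 5). At every scale, these sum over time to $\widetilde{\mathcal O}(\sqrt{nrKT})$ (Lemma 6). The learning stage therefore loses $\widetilde{\mathcal O}(rT/K+r\sqrt{nrKT})$. Appendix A gives the full proof.

## 4 A Matching Lower Bound

None of the three exponents in the leading term can be improved.

**Theorem 2.** *Let $n\ge r\ge6$ and $T\ge nr$. There is a market with at most $n$ traders and deals of size at most $r$ in which every algorithm, on some product distribution, has*
$$\mathsf{REG}+\mathsf{DEF}=\Omega(n^{1/3}r^{4/3}T^{2/3})$$
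*for GFT. For profit, the same bound holds for $\mathsf{REG}$ alone. For even $n$ and $T\ge n^2$, multilateral trade with $n/2$ sellers and $n/2$ buyers has profit regret $\Omega(n^{5/3}T^{2/3})$.*

*Proof sketch.* A deal needs a team with $\Theta(r)$ roles. A role can hide one favorable choice among $\Theta(nK/r)$ candidate–price pairs. That choice raises the trade probability by only $\Theta(1/(rK))$, so finding it takes $\Omega(nrK^3)$ rounds. Missing most of these choices costs $\Omega(r/K)$ per round. Appendix B gives the full proof.

## 5 Global Budget Balance against the Distribution Benchmark

To remove the deficit, the learner earns a reserve first. In a general market we allow *cancellation*: along with its offers, the learner may announce deals that will be cancelled if selected. A cancelled deal is observed as $\emptyset$. The benchmark is unchanged.

**Theorem 3.** *Let the costs be independent and let $\alpha\in[0,1]$.*

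*(a) In every market with cancellation, an algorithm with initial capital $\widetilde{\mathcal O}(nr^4)$ never has a negative balance and has regret $\widetilde{\mathcal O}(n^{1/3}r^{7/3}T^{2/3}+n^{5/3}r^{11/3}T^{1/3})$.*

*(b) In every matching market, an algorithm with no capital and no cancellation satisfies GBB and has regret $\widetilde{\mathcal O}(\mathrm{poly}(n)\,T^{2/3})$.*

The leading term in (a) is within a factor $\widetilde{\mathcal O}(r)$ of Theorem 2. Appendix C gives the proof. It also shows that without any capital, the regret in (a) can be exponential in $n$.

## 6 The Number of Trades Is Not Enough

Anonymous (2027) suggests posting one price to each side and recovering utilities from the number of trades. This fails already with three traders.

**Theorem 4.** *Consider two sellers and one buyer with independent valuations and densities at most $512$. Both sellers receive the same price, and a uniformly random accepting seller is matched. Suppose the learner sees only the number of trades, or even the number of acceptors on each side. Then its worst-case GFT regret against the best common price is at least $T/128$, even with no budget constraint.*

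*Proof.* First let the buyer have value $1$, and let each seller be uniform on two points. Instance I has supports $\{0,\frac34\}$ and $\{\frac12,1\}$. Instance II has supports $\{0,1\}$ and $\{\frac12,\frac34\}$. Direct computation gives:

| Seller price | $[0,\frac12)$ | $[\frac12,\frac34)$ | $[\frac34,1)$ | $1$ |
|---|---|---|---|---|
| Accepting sellers, both instances | $\mathrm{Ber}(\frac12)$ | $\mathrm{Bin}(2,\frac12)$ | $1+\mathrm{Ber}(\frac12)$ | $2$ |
| $32\cdot$GFT in I | 16 | 18 | 19 | 14 |
| $32\cdot$GFT in II | 16 | 18 | 17 | 14 |

Now spread each atom uniformly over an adjacent subinterval of $[0,1]$ of length $\epsilon=1/512$, using the same intervals in both instances. Only one seller has mass in each interval. A price inside an interval therefore acts as a lottery between neighboring columns (or between no trade and the first column), with the same weights in both instances. The error in GFT is at most $2\epsilon$. The buyer's price only scales the GFT by a common acceptance probability, within the same error.

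Thus the feedback has the same law in both instances. The two GFTs of any price pair sum to at most $36/32+4\epsilon$, while the two optima sum to at least $37/32-4\epsilon$. The two regrets sum to at least $T/64$. ∎

## A Deferred Proofs for the Learning Algorithm

### A.1 Calibration

*Proof of Lemma 2.* Let $\xi=\eta/5$, $M=\lceil L/\xi^2\rceil$ and $\varphi(k)=F[k]\vee f$. To estimate $\varphi(k)$, test the price $k/K$ until it has been accepted $M$ times or tried $\lceil M/f\rceil$ times. Let $\tau$ be the time of the $M$-th acceptance in an untruncated sequence of tests. The truncated tests determine $\widehat\varphi(k)=(M/\tau)\vee f$. Multiplicative Chernoff bounds give
$$e^{-\xi}\varphi(k)\le\widehat\varphi(k)\le e^{\xi}\varphi(k)$$
except with probability $2e^{-\Omega(L)}$. Take a union bound over the $nK$ possible estimates.

Estimate at $1$ and $K$, and process the interval $[1,K]$ recursively. An interval $[u,v]$ is a leaf if $v-u=1$ or $\widehat\varphi(v)\le e^{3\xi}\widehat\varphi(u)$. Otherwise, estimate at its rounded midpoint and process both halves.

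A split interval has $\varphi(v)>e^\xi\varphi(u)$. Since $\varphi$ is nondecreasing with values in $[f,1]$, at most $\ln(1/f)/\xi$ intervals are split at each depth. Each trader therefore needs at most $2+J\ln(1/f)/\xi=\mathcal O(rL^2)$ estimates. The algorithm stops trading if this number would be exceeded, so the stated counts hold on every sample path.

Set $G(k)=\min\{1,e^\xi\widehat\varphi(k)\}$ at estimated points, where $\varphi\le G\le e^{2\xi}\varphi$. For $k$ in the interior of a leaf $[u,v]$, set $G(k)=G(v)$. Then
$$\varphi(k)\le\varphi(v)\le G(k)\le e^{4\xi}\widehat\varphi(u)\le e^{5\xi}\varphi(k).$$
Replacing $G(k)$ by $\min_{j\ge k}G(j)$ makes $G$ nondecreasing and preserves $\varphi\le G\le e^\eta\varphi$. Finally, $G(k)>2f$ implies $\varphi(k)>f$, and so $\varphi(k)=F[k]$. ∎

For the rest of this appendix, we condition on successful calibration. Let $\mathcal G_t$ be the history before round $t$, together with the nominal prices and the rule drawn from $\gamma_t$.

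### A.2 Confidence Bounds and Optimism

For one trader, let $N_{\ell,k_\ell}$ be the number of past trades marked $(\ell,k_\ell)$. Let $N_g$ be the number of past type-0 trades marked $g$. Define
$$\varepsilon(k)=\min\Big\{\eta,\ 36\sum_{\ell<J}\sqrt{\frac{L}{N_{\ell,k_\ell}\vee1}}\Big\},\qquad\delta(k)=18\sqrt{\frac L{N_{g(k)}\vee1}}.$$

**Lemma 3.** *There is an event $\mathcal E$ of probability at least $1-6nKTe^{-2L}$ on which, in every round, for every trader and every admissible $k$,*
$$e^{-\varepsilon(k)}\overline a(k)\le a(k)\le\overline a(k),\qquad 0\le\overline U(k)-U(k)\le3\delta(k)+2\varepsilon(k).$$

*Proof.* Fix trader $i$ with nominal price $k$. Given $\mathcal G_t$, its offer, mark and cost are independent of the other traders' responses and of $h$. The probabilities of a trade marked $(\ell,k_\ell)$ of types 1 and 0 are therefore
$$w_i(1-\kappa)2^{-\ell-2}G(k)\,\theta(k_\ell)\quad\text{and}\quad w_i(1-\kappa)2^{-\ell-2}G(k)\,\theta(k_{\ell+1}).\tag{4}$$
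For a utility comparison $j$ with $g(j)=g(k)=g$, they are
$$w_i\kappa H[j]/8\quad\text{and}\quad w_i\kappa g/8.\tag{5}$$
No other comparison of this trader can receive a trade. Hence, whenever a comparison receives a trade, its type has the fixed odds $x$ that the comparison estimates, whatever the values of $w_i$ and $k$.

Let $S_t=N^1_t-N_tx/(1+x)$. By Hoeffding's lemma, $\exp(\lambda S_t-\lambda^2N_t/8)$ is a supermartingale. For each $N\in[T]$, apply Ville's inequality with $\lambda=\pm4\sqrt{L/N}$. The true odds violate (3) at count $N$ with probability at most $2e^{-2L}$. There are at most $3nK$ comparisons. Let $\mathcal E$ be the event that no violation occurs.

The derivative of $x/(1+x)$ is at least $1/9$ on $[0,2]$. Each interval thus has length at most $18\sqrt{L/(N\vee1)}$. On $[1/2,2]$, its logarithmic length is at most twice that. The coefficients in (2) are nonnegative, so on $\mathcal E$,
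$$\underline a\le a\le\overline a\le e^{\varepsilon}\underline a .$$
This gives the first claim and also $\overline U\ge U$. Finally, $\underline a\ge e^{-\eta}G(k)\ge g/3$, so
$$\overline U-U\le\frac{g(\overline y-y)}{\underline a}+U\Big(\frac a{\underline a}-1\Big)\le3\delta+2\varepsilon.\qquad∎$$

**Lemma 4.** *On $\mathcal E$, every $\gamma_t$ has objective at least $\mathsf{OPT}-3r/K$ in the optimistic market.*

*Proof.* Fix offers $p$ and a rule $R$. We construct independent lotteries over nominal prices whose optimistic objective and profit are both at least those of $(p,R)$ minus $3r/K$. Averaging over a feasible distribution then proves the lemma.

Write $k^p=\lceil Kp\rceil\vee1$. First withdraw the offer of every trader whose $k^p$ is not admissible. Each such trader accepts with probability at most $2f$. This changes the objective and the profit by at most $2r\cdot2nf=r/K$.

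For a remaining trader with an offer $p$, let $q=F(p)$. Let $k$ be the smallest admissible index with $a(k)\ge q$. By (2), $k\le k^p$, so $x=(k-1)/K\le p$. If $k-1$ is admissible, then $a(k-1)<q$, and we mix $k$ with $k-1$. Otherwise we mix $k$ with $\bot$. In both cases, choose the weights $\lambda_j$ so that $\sum_j\lambda_ja(j)=q$.

After drawing an index $j$, keep it with probability $a(j)/\overline a(j)$ and otherwise use $\bot$. In the optimistic market, the trader now accepts with probability exactly $q$. Since $\overline U\ge U$, acceptance probability times expense is at most
$$\sum_j\lambda_j\Big(\frac jKa(j)-\alpha H[j]\Big)\le\Big(x+\frac1K\Big)q-\alpha H(x)+2f.$$
In the first case, this inequality uses $H[j]\ge H(x)$. In the second, it uses $H(x)\le2f$, which holds because $x=0$ or $F(x)\le2f$.

As $F\le q$ on $[x,p]$, we have $H(p)-H(x)\le(p-x)q$. The last display is therefore at most
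$$pq-\alpha H(p)+q/K+2f.$$
Compare this with (1). All acceptance probabilities agree, so the law of the deal and every $w_i$ agree too. The further loss is at most
$$\sum_iw_i(q_i/K+2f)\le r/K+1/(2K).$$
The lotteries do not depend on $\alpha$, so the same bound holds for profit. ∎

### A.3 Regret Analysis of the Algorithm

Let $\pi_{t,i}$ be the probability that $i$ trades in round $t$, given $\mathcal G_t$. Let $\varepsilon_{t,i}$ and $\delta_{t,i}$ be the widths at its nominal price. Traders assigned $\bot$ are omitted from sums. Put
$$E_t=\frac{rJ}K+\sum_i\pi_{t,i}\,(r\varepsilon_{t,i}+\delta_{t,i}).$$

**Lemma 5.** *On $\mathcal E$, the optimistic objective of the drawn action exceeds $\mathbb E[W_{\alpha,t}\mid\mathcal G_t]$ by at most $\mathcal O(E_t)$. The same holds for profit.*

*Proof.* Let $\widetilde a$ and $\widetilde\psi$ be the true acceptance probability and expense of DITHER$(k)$. A utility probe is accepted with probability at most $g/4\le F[k]\le a(k)$. Hence
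$$(1-\kappa)a(k)\le\widetilde a\le a(k).\tag{6}$$
By Lemma 3, $(1-\kappa-\varepsilon)\overline a\le\widetilde a\le\overline a$, and $\kappa+\varepsilon\le1/(2r)$.

Suppose a price probe offers $j/K$. Then $H[j]\ge H[k]$. A marked offer at level $\ell$ has $j-k<2^{\ell+1}$, and an unmarked one has $j=k$. Therefore
$$\mathbb E\Big[\frac{j-k}KF[j]\Big]\le\sum_{\ell<J}2^{-\ell-1}\frac{2^{\ell+1}}KG(k)\le\frac{2J}Ka(k).$$
Using (1), and bounding the expense of a utility probe by $1$,
$$\widetilde a\,\widetilde\psi\le(1-\kappa)a(k)\Big(\frac kK-\alpha U(k)+\frac{2J}K\Big)+\kappa a(k).$$
By (6) and Lemma 3, $\widetilde\psi$ exceeds the optimistic expense by at most $2J/K+2\kappa+3\delta+2\varepsilon$. Now apply Lemma 1, using $r\kappa\le1/K$ and $\sum_i\pi_{t,i}\le r$. For profit, take $\alpha=0$. ∎

**Lemma 6.** *With probability $1-\mathcal O(Je^{-L})$,*
$$\sum_tE_t=\mathcal O\big(rJT/K+L^{5/2}r\sqrt{nrKT}\big).$$

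*Proof.* Consider one family of at most $d$ counters, with an associated rate $\rho$:

- the counters $N_{\ell,\cdot}$ of all traders at one level $\ell$, with $d=nK2^{-\ell}$ and $\rho=2^{-\ell}$; or
- the counters $N_g$ of all traders, with $d=\Theta(nL)$ and $\rho=\kappa$.

In both cases, $d\ge r$ and $\rho T\ge1$. In round $t$, the nominal price of trader $i$ designates one counter in the family, with current value $N_{t,i}$. Let $I_{t,i}$ indicate that this counter increases.

By (2) and (6), $\pi_{t,i}=\Theta(w_iG(k))$. Thus (4) and (5) give $\mathbb E[I_{t,i}\mid\mathcal G_t]=\Theta(\rho\pi_{t,i})$. Also $\sum_iI_{t,i}\le r$.

We use the multiplicative Chernoff bound for adapted variables $Y_t\in[0,r]$. With probability at least $1-2e^{-L}$, each of $\sum_tY_t$ and $\sum_t\mathbb E[Y_t\mid\mathcal G_t]$ is at most twice the other plus $\mathcal O(rL)$.

Taking $Y_t=\sum_iI_{t,i}$ shows that the final counts sum to $\mathcal O(\rho rTL)$. Since $\sum_{j=0}^{N-1}(j\vee1)^{-1/2}\le3\sqrt N$, Cauchy–Schwarz gives
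$$\sum_{t,i}\frac{I_{t,i}}{\sqrt{N_{t,i}\vee1}}=\mathcal O\big(\sqrt{d\rho rTL}\big).$$
Taking next $Y_t=\sum_iI_{t,i}/\sqrt{N_{t,i}\vee1}$ gives
$$\sum_{t,i}\frac{\pi_{t,i}}{\sqrt{N_{t,i}\vee1}}=\mathcal O\Big(\frac{\sqrt{d\rho rTL}+rL}\rho\Big)=\mathcal O\Big(L\sqrt{\frac{drT}\rho}\Big).$$

At every level, $d/\rho=nK$. The terms $r\varepsilon_{t,i}$ therefore contribute $\mathcal O(rJL^{3/2}\sqrt{nrKT})$. For the utility counters, $d/\rho=\mathcal O(nrKL)$, so the terms $\delta_{t,i}$ contribute $\mathcal O(L^2r\sqrt{nKT})$. Since $J\le L$, the lemma follows. ∎

**Proposition 1.** *There is $B=\Theta(L^{5/2}n^{1/3}r^{4/3}T^{2/3})$ such that, with probability at least $1-1/(nT)$, the following holds for all $\tau\le T$. The first $\tau$ rounds of the learning stage have realized objective at least $\tau\,\mathsf{OPT}-B$ and realized profit at least $-B$.*

*Proof.* On $\mathcal E$, each $\gamma_t$ has optimistic objective at least $\mathsf{OPT}-3r/K$ and optimistic profit at least $-3r/K$. Passing from $\gamma_t$ to the drawn action adds martingale differences bounded by $2r$. So does passing from conditional means to realized payoffs. By the maximal Azuma inequality, all their partial sums are $\mathcal O(r\sqrt{TL})$ with probability $1-\mathcal O(e^{-L})$.

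Lemmas 5 and 6 bound the remaining loss for every prefix, since $E_t\ge0$. Substitute $K=\Theta((T/(nr))^{1/3})$. For large $C_0$, the failure probabilities sum to at most $1/(nT)$. ∎

*Proof of Theorem 1.* Calibration costs at most $2r$ per round, which is $\mathcal O(n^2r^4KL^3)$ in total. The learning stage costs at most $B$. The failure events cost at most $2rT\cdot2/(nT)\le4$. ∎

## B Deferred Proof of the Lower Bound

The perturbations follow Kleinberg & Leighton (2003), and the averaging argument follows Auer et al. (2002). Let $\alpha\in\{0,1\}$ and $\beta=\alpha/2$. Call $\Lambda=\mathbb E[W_\beta]$ the *score* of an action. Note that $W_1+\Pi=2W_{1/2}$. Expenses in this appendix use the weight $\beta$.

**The market.** Put $s=\lfloor r/6\rfloor$ and $m=\lfloor n/s\rfloor-5$, so that $m\ge1$ and $m\ge n/(7s)$. There are $s$ *roles*, each with $m$ candidates, and $s$ further traders called *balancers*. A *team* consists of one candidate per role and all the balancers. It has value $s$.

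For $\alpha=1$ we add one more deal, the *sink*, with $4s$ separate traders. Each rule names one deal and executes it if all its members accept.

**The base distribution.** Let $K\ge2$ be an even integer, chosen below, and let $\lambda=1/(sK)$. Candidates and balancers have a base law supported on $0=x_0<\dots<x_K$, with
$$F(x_k)=e^{(k-K)\lambda},\qquad (1-\beta)x_k+\beta\bar c_k=\frac k{2K},\tag{7}$$
where $\bar c_k=\mathbb E[c\mid c\le x_k]$.

These points exist by induction. With $\zeta=1-e^{-\lambda}\le\lambda$, we have $\bar c_k=\bar c_{k-1}+\zeta(x_k-\bar c_{k-1})$. The expense in (7) is thus increasing and affine in $x_k$. At $x_k=x_{k-1}<1$, it exceeds the previous expense by at most $\beta\zeta x_{k-1}<1/(2K)$. Hence the solution has $x_k>x_{k-1}$. Since $\bar c_k\ge\bar c_{k-1}$ and $1-\beta\ge1/2$, it also has $x_k-x_{k-1}\le1/K$. So $x_k\le k/K$.

The *index* of an offer is the largest $k$ with $x_k$ at most that offer. Offering more than $x_k$ at index $k$ only increases the expense. A team whose indices sum to $v\,sK$, with $v\in[0,2]$, has base score at most
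$$e^{v-2}\cdot\frac s2(2-v)\le\Lambda_0:=\frac s{2e}.$$
Equality holds for offers at support points with $v=1$.

**The perturbations.** Each role is independently left unchanged with probability $1/2$. Otherwise it receives one of the $D=mK/2$ pairs (candidate, $k$) with $0\le k<K/2$, chosen uniformly. That candidate's atom at $x_{k+1}$ is moved to $x_k$.

At index $k$, this multiplies the acceptance probability by $e^\lambda$ and raises the expense by an amount between $0$ and $\beta\zeta x_k\le\lambda/4$. At higher indices, it leaves acceptance unchanged and lowers the expense by at most $\lambda/(2K)$. Lower indices are unaffected.

A role is *hit* if the team uses its perturbed candidate at the perturbed index. A team action with $\nu$ hits has $\nu\lambda\le1/2$, and so
$$\Lambda\le e^{\nu\lambda}\Big(\Lambda_0+\frac1{2K^2}\Big)\le\Lambda_0\Big(1+2\nu\lambda+\frac6{K^2}\Big).\tag{8}$$
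An action in which a member of the named deal gets no offer has score zero and gives no information. We count no hits for it.

**The benchmark.** Suppose $\nu^\star$ roles are perturbed. Hit all of them, use index $0$ in the other roles, and pair each role at index $k$ with a balancer at index $K-k$. The offers sum to at most $s$, so the expected profit lies in $[0,s]$. The score is at least
$$e^{\nu^\star\lambda-1}\Big(\frac s2-\frac{\nu^\star\lambda}4\Big)\ge\Lambda_0\Big(1+\frac{\nu^\star\lambda}4\Big).$$
For $\alpha=0$, this is a lower bound on $\mathsf{OPT}$.

For $\alpha=1$, let each sink trader have cost $0$ with probability $1/4$ and cost $1/2$ otherwise. Give the sink the value $\Lambda_0+7s/4$. The offer $1/2$ has expense $7/16$. If $j$ sink traders are offered less than $1/2$, the score is at most $4^{-j}(\Lambda_0+7j/16)\le\Lambda_0$. So (8) also covers the sink, with $\nu=0$.

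Offering $1/2$ to all sink traders gives score $\Lambda_0$ and profit $\Lambda_0-s/4\le-s/16$. Mix this with the team action above so that the expected profit is zero. The team gets weight at least $1/17$, and the GFT of the mixture is twice its score. Thus $\mathsf{OPT}\ge2\Lambda_0(1+\nu^\star\lambda/68)$.

Let $Q$ be the learner's total number of hits, and average over the perturbations, for which $\mathbb E\nu^\star=s/2$. By (8), both $\mathsf{REG}$ for $\alpha=0$ and $\frac12(\mathsf{REG}+\mathsf{DEF})$ for $\alpha=1$ are on average at least
$$\frac{\Lambda_0T}K\Big(\frac1{136}-\frac{2\,\mathbb EQ}{sT}-\frac6K\Big).\tag{9}$$

**Hits are rare.** In a round that makes offers to a whole named team, call a role *low* if its index is below $K/2$. Let $d_t$ be the number of low roles. Let $Y_i$ be the sum of $1/d_t$ over the rounds in which role $i$ is low. Then $\sum_iY_i\le T$.

Fix role $i$ and the perturbations of the other roles. Let $P_0$ be the law of the history when $i$ is unchanged, and $P_\omega$ its law when $i$ receives the pair $\omega$. The feedback differs only in rounds that use $\omega$. There the trade probabilities are $\pi e^{-\lambda}$ and $\pi$.

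Every low role accepts with probability at most $e^{-1/(2s)}$, so $1-\pi\ge1-e^{-d_t/(2s)}\ge d_t/(4s)$. The KL divergence in such a round is at most
$$\frac{(\pi\lambda)^2}{\pi(1-\pi)}\le\frac{4s\lambda^2}{d_t}.$$
By the chain rule, $\sum_\omega\mathrm{KL}(P_0\|P_\omega)\le4s\lambda^2\,\mathbb E_0Y_i$.

Role $i$ is unchanged with probability $1/2$. The average of $\mathbb E_0Y_i$ over the other roles is therefore at most $2\,\mathbb EY_i$. Under $P_0$, the pairs $\omega$ are used at most $T/D$ times on average. Pinsker's and Jensen's inequalities bound the expected number of hits of role $i$ by
$$T/D+2T\lambda\sqrt{s\,\mathbb EY_i/D}.$$
Summing over roles and applying Cauchy–Schwarz,
$$\frac{\mathbb EQ}{sT}\le\frac1D+2\lambda\sqrt{\frac TD}=\frac2{mK}+\sqrt{\frac{8T}{s^2mK^3}}.$$

Let $K$ be the least even integer above $C(T/(s^2m))^{1/3}$, for a large constant $C$. Since $T\ge nr\ge s^2m$, we have $K\ge C$, and the bracket in (9) is at least $1/272$. The bound is
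$$\Omega(sT/K)=\Omega(s^{5/3}m^{1/3}T^{2/3})=\Omega(n^{1/3}r^{4/3}T^{2/3}).$$

For multilateral trade, take $\alpha=0$, $s=n/2$ and $m=1$. There is then a single deal, which contains everyone and has value $n/2$. This proves Theorem 2. ∎

## C Deferred Proofs for Global Budget Balance

Let $P^\star=\sup_{p,R}\mathbb E[\Pi^+]$. This is the best expected profit available when losing deals are cancelled.

**Lemma 7.** $\mathsf{OPT}\le\mathcal O(rL)\,P^\star+r/K$.

*Proof.* Take a feasible distribution. It has $\mathbb E\Pi^-\le\mathbb E\Pi^+\le P^\star$. Write $u_i=p_i-c_i$ for $i\in X$, and fix $\delta\in(0,1]$.

Select each trader independently with probability $1/(r+1)$. Lower the selected offers by $\delta$, withdrawing those that become negative. A given $i\in X$ is the only selected member of $X$ with probability at least $1/(e(r+1))$. If also $u_i\ge\delta\ge2\Pi^-$, then by consistency the same deal is executed, now with profit $\Pi+\delta\ge\delta/2$. These events are disjoint across $i\in X$, so
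$$\mathbb E\,\big|\{i\in X:2\Pi^-\le\delta\le u_i\}\big|\le\frac{2e(r+1)P^\star}\delta.$$
Now $u_i\le2\Pi^-+1/K+\int_{1/K}^1\mathbb 1\{2\Pi^-\le\delta\le u_i\}\,d\delta$. Summing over $i\in X$ gives
$$\mathbb E[W_\alpha]\le P^\star+2rP^\star+r/K+2e(r+1)P^\star\ln K.\qquad∎$$

*Proof of Theorem 3(a).* The algorithm has three stages.

*Calibration.* Run Lemma 2, cancelling every deal that omits the tested trader. At most $\mathcal O(nr^3L^3)$ deals are executed, and each loses at most $r$. A capital of $B_0=\mathcal O(nr^4L^3)$ covers them.

*Reserve.* Choose a rule and admissible grid offers (or $\bot$) that maximize $\mathbb E[\Pi^+]$ in the model with acceptance probabilities $G$. Play this action, cancelling losing deals, until the balance reaches $B+r$. Let $\mu$ be its true expected profit. If calibration succeeded, then
$$\mu\ge\tfrac12(P^\star-2r/K).\tag{10}$$

To see this, take any $(p,R)$. Round each offer up to $k^p/K$, withdraw it if $k^p$ is not admissible, and otherwise keep it with probability $F(p)/G(k^p)$. In the model $G$, the remaining traders have their original acceptance probabilities, so $\mathbb E[\Pi^+]$ falls by at most $r/K+2nfr\le2r/K$. Some deterministic action does at least as well. By Lemma 1, passing from $G$ to $F$ loses at most a factor of two.

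Let $\sigma$ be the length of this stage. Wald's identity gives $\mu\,\mathbb E\sigma\le B+2r$, and the objective is nonnegative in every round. By Lemma 7 and (10), the stage has regret at most
$$\mathsf{OPT}\cdot\mathbb E\sigma\le\mathcal O(rL)\,(\mu+r/K)\,\mathbb E\sigma=\mathcal O(rLB).$$

*Learning.* Run the learning stage of Algorithm 2, and stop trading if the balance falls below $r$. A round loses at most $r$, so the balance is never negative. On the event of Proposition 1, this stop never occurs and the regret is at most $B$.

Adding the three stages and the failure events proves (a). ∎

*Proof of Theorem 3(b).* Let $E$ be the edge set. We first earn the capital $B_0$. In each round, choose a uniform edge, a uniform $z\in[0,1]$, and a uniform $\delta\in\{2^{-1},\dots,2^{-\lceil\log_2T\rceil}\}$. Post $z$ to that seller and $z+\delta$ to that buyer, and make no other offers. If $z+\delta>1$, make no offers at all.

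Let $S_e$ be the positive part of the buyer's value minus the seller's cost on edge $e$. Given $S_e$ and $\delta$, the expected profit is $\delta(S_e-\delta)^+$. If $S_e\ge2/T$, some available $\delta$ lies in $(S_e/4,S_e/2]$ and gives at least $S_e^2/8$.

Let $\mu_0$ be the expected profit per round. Since $\mathsf{OPT}\le\sum_e\mathbb ES_e$, Jensen's inequality gives
$$\mathsf{OPT}\le\mathcal O\big(|E|\,(\sqrt{L\mu_0}+1/T)\big).$$
The stage lasts at most $\min\{T,(B_0+1)/\mu_0\}$ rounds in expectation, and its objective is nonnegative. Its regret is therefore $\mathcal O(|E|\sqrt{LB_0T})$.

Now follow part (a). During calibration, make offers only to the tested trader and one neighbor. During the reserve stage, optimize only over offers to a single edge with nonnegative margin, or no offers. Neither stage then needs cancellation.

The quantity $\Pi^+$ is at most the sum of the positive margins of the edges whose endpoints both accept. The best single edge thus earns at least $P^\star/|E|$. So (10) holds with $P^\star/|E|$ in place of $P^\star$, and the regret of the reserve stage grows by a factor of at most $|E|\le n^2$. ∎

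**Some capital is necessary.** Consider multilateral trade with even $n$ and $V=(n+1)/2$. A hidden half of the traders has cost $1$ and the rest have cost $0$, so $\mathsf{OPT}\ge1/2$.

Suppose a learner has no capital and must never have a negative balance. Before its first deal, it cannot post uncancelled offers totalling more than $V$. Indeed, if costs were uniform on $\{0,1\}$, the same history followed by acceptance would have positive probability. Offers totalling at most $V$ succeed for at most one hidden half. For a uniformly random half, the regret is $\Omega\big(\min\{T,\binom n{n/2}\}\big)$.

## D Conclusion and Future Work

For independent traders, the record of executed deals suffices to learn posted prices at the rate $T^{2/3}$ under any family of consistent clearing rules that lets each trader be tested. Once $T$ exceeds a polynomial in $n$, the worst-case rate for regret and deficit together is $\widetilde\Theta(n^{1/3}r^{4/3}T^{2/3})$.

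Three questions remain. Under a hard budget, our bounds differ by a factor of $r$. Our algorithm personalizes prices, so the rate for anonymous prices with observed identities is open. Finally, upward perturbations rely on temporary subsidies, so our results do not cover per-round budget balance, which Anonymous (2027) settles for two traders.
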